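# Dynamical Universality of Non-Variational Iterative Refinement under Box-Constrained Random Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution-adaptive fixed-point iterations (SAFI) reconstruct an image through a sequence of weighted $\ell_1$ problems, whose masks a convolutional network computes from the previous solution. Their convergence was left open. We show that the data alone can program these iterations.

Fix any Lipschitz mask generator whose regularization force has an asymmetric Jacobian at one image. Restrict the pixels to $[0,1]$, and sample Fourier coefficients at random, at any rate in $(0,1)$. Choose any map on a finite subset of $\mathbb R^d$. With probability tending to one along a sequence of image sizes with polylogarithmic gaps, the noiseless data of some image make SAFI run this map in $d$ unmeasured Fourier coefficients. It does so to any prescribed accuracy, one step per update and forever, from the standard initialization and for all sufficiently small regularization strengths. The same holds for random Cartesian sampling if the asymmetry occurs within one image row.

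If the Jacobian also has a negative direction, the data can make every relaxation of the scheme follow a prescribed inward-pointing vector field on a ball. This second result also covers attentive least squares and half-quadratic plug-and-play. In this setting, no positive Lipschitz bound on the generator guarantees convergence. The main tool is that the sets of images consistent with random Fourier data approximate affine copies of every compact convex set.

## 1 Introduction

Magnetic resonance imaging (MRI), like many other modalities, gives only incomplete access to an image $x\in\mathbb R^N$, through data $y\approx Hx$. A regularizer $\mathcal R$ commonly supplies the missing information, and the reconstruction is taken from

$$\operatorname*{argmin}_{x\in\mathcal X}\ \tfrac12\|Hx-y\|^2+\lambda\mathcal R(x).\tag{1}$$

Throughout, the set of admissible images is $\mathcal X=[0,1]^N$.

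Convex regularizers such as total variation [3] penalize edges along with noise. Reweighting [5] and learned nonconvex potentials [4] reduce this bias while still descending on an energy. Pourya, Neumayer, and Unser [1] went further and dropped the energy. In a notation that also covers related methods, they use the convex regularizers

$$\mathcal R(z;x)=\sum_{c=1}^{N_C}\big\langle\Lambda_c(x),\psi_c(W_cz)\big\rangle,\tag{2}$$

with filters $W_c$ and masks $\Lambda_c(x)\ge0$ that a network computes from the current estimate $x$. The iteration is $x_{k+1}\in T(x_k)$, where

$$T(x)=\operatorname*{argmin}_{z\in\mathcal X}\ \tfrac12\|Hz-y\|^2+\lambda\mathcal R(z;x).\tag{3}$$

Their SAFI scheme has $\psi_c=|\cdot|$. Its *standard initialization* $x_1$ solves (3) with all masks equal to one.

The authors of [1] prove that a fixed point exists if $H$ is invertible. They observe convergence in all their experiments, including undersampled MRI, and suggest that Lipschitz constraints on the generator may lead to a proof. An isolated counterexample would say little about this, because one could blame the network or the forward operator. We therefore fix the network, draw a standard forward operator at random, and ask what the data can make the iteration do.

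**Outline and Contribution.** Section 2 introduces two conditions on the Jacobian of the force $v(x)=\nabla_z\mathcal R(z;x)|_{z=x}$. Condition (A) asks that it be asymmetric at some image, and condition (N) that it have a negative direction at some image. For Cartesian sampling, both refer to pixels within one row. For pointwise sampling, every model without an energy satisfies (A).

The results below hold for random Fourier sampling at any rate in $(0,1)$, with probability tending to one along the admissible image sizes of Section 2. Those about $T$ require a sufficiently small $\lambda$.

In Section 3, we show that the set $\{x\in\mathcal X:Hx=y\}$ can approximate an affine copy of any compact convex set (Theorem 1). We then reduce $T$ to a best-response map on that set (Theorem 2).

Section 4 contains the main results.

- Under (A), suitable data make SAFI execute any finite-state map for all time (Theorem 3).
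- Under (A) and (N), suitable data make any scheme (3), with any relaxation schedule, follow a prescribed inward-pointing vector field on a ball (Theorem 4). In particular, all schedules can be kept away from all fixed points (Corollary 1).
- An energy rules out the latter behavior (Proposition 1).

Conditions (A) and (N) are compatible with arbitrarily small Lipschitz constants. Hence, the route suggested in [1] cannot give convergence for all data in this setting. Section 5 discusses the limits of these results.

**Relation to Previous Work.** Guarantees for solution-driven masks rely on smallness or contraction assumptions [2, 6]. Guarantees for plug-and-play methods typically rely on monotone or nonexpansive networks [9, 12], or on an energy [10, 11]. Reehorst and Schniter [8] pointed out that an asymmetric Jacobian excludes an energy. We determine what such an asymmetry allows the iterates to do.

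Abstractly, (3) is repeated risk minimization [13], which is known to cycle in examples. Anagnostides et al. [14] encode arbitrary fixed-point problems into it. Arbitrary dynamics have also been realized in competitive systems [15] and in learning in games [16]. In these works, the model is designed for the target dynamics. Here, neither the network nor $H$ is ours to choose.

Theorem 1 is an approximate analogue, for random Fourier operators, of the universality of transportation polytopes due to De Loera and Onn [17]. Its proof starts from the observation of Candès, Romberg, and Tao [18] that random sampling misses entire Dirac combs of logarithmic size. It also uses the decoupling known from multicoset sampling [19] and the classic fourth-moment argument for lacunary series [20].

## 2 Preliminaries

Images live on $\mathbb Z_n^2$ with periodic boundary conditions, so $N=n^2$. The pixel $p=(p_1,p_2)$ lies in row $p_1$. Interiors are taken relative to $\mathcal X$.

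**Refinement Models.** A *model* (2) consists of the following objects, none of which depends on $n$:

- nonzero, finitely supported filters $W_c$;
- convex profiles $\psi_c\colon\mathbb R\to\mathbb R$ that are $C^2$ outside a finite set;
- masks for which $\Lambda_c(x)_p\ge0$ is a fixed Lipschitz function of the pixels in a window around $p$.

Let $\bar r$ bound the radii of all filters and windows. A *SAFI model* has $\psi_c=|\cdot|$ and zero-mean filters, as in [1].

Quadratic profiles give attentive least squares [2]. Up to terms that do not depend on $z$, the regularizer $\frac12\|z-D(x)\|^2$ also has the form (2) for every Lipschitz convolutional denoiser $D$. Indeed, take two identity filters, with profiles $t^2/2+Ct$ and $-t$ and masks $1$ and $D(x)+C$, where $C$ is large. This gives the half-quadratic plug-and-play iteration, which is also the fixed-point iteration of [7]. In the same way, one can add a proximal term $\frac\mu2\|z-x\|^2$ to any model.

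The *force*

$$v(x)=\sum_cW_c^\top\big(\Lambda_c(x)\odot\psi_c'(W_cx)\big)$$

is defined almost everywhere, and a proximal term leaves it unchanged. An *energy* is a Lipschitz function $\Phi$ on $\mathcal X$ with $\nabla\Phi=v$ almost everywhere.

**Probes.** Let $S\subset\mathbb Z^2$ be finite with $0\in S$. For an image $z$ on $\mathbb Z^2$ and $a,a'\in\mathbb R^S$, put

$$\Psi_z(a',a)=\mathcal R(z+a';z+a)-\mathcal R(z+a;z+a),$$

where we sum only over the filter responses that involve a pixel of $S$. This quantity depends only on the restriction of $z$ to a square $Q=\{-s,\dots,s\}^2\supset S$. As long as $z+a$ and $z+a'$ take values in $[0,1]$, it is Lipschitz in $(a',a)$, uniformly in $z$.

We call $(S,z)$ a *probe* if $z$ takes values in $(0,1)$ and, for each of these responses, the mask entry is differentiable at $z$ and $\psi_c$ is $C^2$ near $(W_cz)_p$. Let $J$ be the Jacobian of $a\mapsto v(z+a)|_S$ at $0$. Let $G\succeq0$ be the $S\times S$ block of $\sum_cW_c^\top\operatorname{diag}\big(\Lambda_c(z)\odot\psi_c''(W_cz)\big)W_c$. Expanding the masks to first order and the profiles to second order gives

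$$\Psi_z(a',a)=\big\langle v(z)|_S+Ja,\ a'-a\big\rangle+\tfrac12\big\langle G(a'-a),a'-a\big\rangle+o\big(\|a\|^2+\|a'\|^2\big).\tag{4}$$

For SAFI models, $G=0$. Our two conditions are:

- **(A)** Some probe has $J\ne J^\top$.
- **(N)** Some probe has $u^\top Ju<0$ for some $u\in\mathbb R^S$.

*For Cartesian sampling, we only allow probes with $S$ contained in row $0$.* If both conditions hold, a single probe witnesses both: place the two witnesses far apart along a row.

**Lemma 1.** *If $J=J^\top$ for all probes, with no restriction on $S$, then the model has an energy for every $n>4\bar r$.*

*Proof.* Viewed as a one-form, $v=\sum_i\Lambda_i\,\mathrm dg_i$, where $i=(c,p)$ and $g_i(x)=\psi_c((W_cx)_p)$. All these functions are Lipschitz on $\mathcal X$. Hence, the distributional exterior derivative of $v$ is the bounded form $\sum_i\mathrm d\Lambda_i\wedge\mathrm dg_i$. By Rademacher's theorem, its coefficients at almost every $x$ are entries of $J-J^\top$, for probes given by translates of the periodic extension of $x$. Thus, $v$ is closed, and the Poincaré lemma on the open cube gives $\Phi$. ∎

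**Example 1.** Let $e=(0,1)$ and $(Wx)_p=x_{p+e}-x_p$. For $t>0$, let $\Lambda(x)_p=\operatorname{sigmoid}(-t|(Wx)_{p+e}|)$. This SAFI model lowers the weight of an edge if the next edge is strong. If $z$ increases linearly along the rows near $S=\{0,e,2e\}$, then

$$\langle Ju,u'\rangle=-c\sum_p(Wu')_p(Wu)_{p+e}\qquad\text{for some }c>0.$$

We get $J_{0,2e}=c$ and $J_{2e,0}=0$. Also, $u^\top Ju=-c$ for $u=(1,2,1)$. Hence, (A) and (N) hold within one row, although the Lipschitz constant of $\Lambda$ is at most $t/2$.

**Random Sampling Patterns.** Fix a rate $\rho\in(0,1)$ and $\nu\in\{1,2\}$. The random set $\Omega\subset\mathbb Z_n^\nu$ contains each pair $\{k,-k\}$ independently with probability $\rho$.

- For *pointwise sampling* ($\nu=2$), $H$ returns the discrete Fourier coefficients with frequency in $\Omega$.
- For *Cartesian sampling* ($\nu=1$), it returns all coefficients whose second index lies in $\Omega$. In this case, we identify a scalar index $k$ with $(0,k)$.

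A *slice* is the whole image if $\nu=2$, and a row if $\nu=1$. In both cases, $Hw=0$ if and only if the Fourier transform of every slice of $w$ vanishes on $\Omega$.

The size $n$ is *admissible* if there is an integer $m$, which we then fix, with

$$m^2\mid n\qquad\text{and}\qquad m^3\le n^\nu(1-\rho)^{m^\nu}\le\exp\big(m^{\nu-1/2}\big).\tag{5}$$

Here, $m^\nu$ is of order $\log n$. The ranges for consecutive large $m$ overlap, so the gaps between admissible sizes are $O(\log^2n)$.

The *class* $\kappa\in\mathbb Z_{n/m}^\nu$ consists of the $m^\nu$ frequencies $k\equiv\kappa\pmod{n/m}$. It is *empty* if it contains no element of $\Omega$, *single* if it contains exactly one, and *thin* if it contains at most $m^{\nu-1/2}$. We call $\Omega$ *$K$-generic* if $m>K$ and the following hold.

- **(G1)** There is no relation $a_1\kappa_1+\dots+a_t\kappa_t\equiv0\pmod{n/m^2}$ with $1\le t\le K$, integers $0<|a_i|\le K$, and thin classes $\kappa_i$ that are distinct up to sign.
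- **(G2)** There are $K$ empty classes and $K$ single classes, all distinct up to sign.
- **(G3)** $\Omega$ contains $k+\frac nm\{0,\dots,K\}^\nu$ for some $k$.

**Lemma 2.** *For every $K$, the probability that $\Omega$ is $K$-generic tends to one as $n\to\infty$ through admissible sizes.*

*Proof.* At most four classes satisfy $\kappa=-\kappa$. Each contains at least $m^\nu/2$ independent trials, so none of them is thin with probability tending to one.

The other classes are independent if they are distinct up to sign, and each consists of $m^\nu$ independent trials. Let $t_0=\lfloor m^{\nu-1/2}\rfloor$. By (5), such a class is thin with probability at most

$$\binom{m^\nu}{t_0}(1-\rho)^{m^\nu-t_0}\le n^{-\nu+o(1)}.$$

A relation in (G1) with given coefficients has at most $n^{\nu(t-1)}(Km)^\nu$ solutions. Hence, the expected number of violations of (G1) among these classes is at most $n^{-\nu+o(1)}$.

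Up to sign, the numbers of empty classes, of single classes, and of classes that contain a block as in (G3) are binomial. By (5), the first two means are at least of order $m^{3-\nu}$. The third is at least of order $(n/m)^\nu$. All three diverge, which gives (G2) and (G3). ∎

**Remark 1.** The proof is unaffected if we add to $\Omega$ a deterministic symmetric set of $o(n^\nu/\log n)$ frequencies, such as a narrow central band. Such a set meets a vanishing fraction of the classes, and additional samples preserve (G1) and (G3).

## 3 The Geometry of Random Fourier Data

We first shape the set of data-consistent images. Then, we compute how $T$ acts on it.

### 3.1 Data-Consistent Sets

We place a copy of $Q$ at $mj$ for every *cell* $j\in\mathcal C=\mathbb Z_{n/m}^\nu$, and let $\mathcal A$ be the union of these copies. The cells in the subgroup $m\mathcal C$ are called *walls*. They make up a fraction $m^{-\nu}$ of all cells.

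The idea is to freeze all pixels outside $\mathcal A$ at $0$ or $1$. This leaves only the few degrees of freedom in the thin classes. Nearly black pixels in the walls then act as supporting half-spaces that carve out the desired convex set.

For an image $w$ and $r\in Q$, write

$$w_r(j)=w_{r+mj}=\sum_\kappa c_{\kappa,r}\,\mathrm e^{2\pi\mathrm i\,\kappa\cdot mj/n}.$$

If $w$ is supported on $\mathcal A$, then $Hw=0$ is equivalent to

$$\sum_rc_{\kappa,r}\,\mathrm e^{-2\pi\mathrm i\,k\cdot r/n}=0\qquad\text{for every class }\kappa\text{ and every }k\in\Omega\text{ in }\kappa,\tag{6}$$

where the sum is taken separately over each slice of $Q$. We use the norm $\|w\|_{\mathcal C}^2=|\mathcal C|^{-1}\sum_{j,r}w_r(j)^2$.

Fix a nonempty compact convex set $P\subset\mathbb R^D$, linear maps $U_1,\dots,U_L\colon\mathbb R^D\to\mathbb R^S$, and $\eta\in(0,1]$. Recall that $S$ lies in one slice. The set $\mathcal B$ of *carriers* consists of the *main carriers* $l=1,\dots,L$ and the *links* $(r,i)$, where $r\in S\setminus\{0\}$ and $1\le i\le D$. For $r\in Q$, define $M_r\colon\mathbb R^D\to\mathbb R^{\mathcal B}$ by

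$$(M_r\tau)_l=(U_l\tau)_r,\qquad(M_0\tau)_{(r,i)}=\eta\tau_i,\qquad(M_r\tau)_{(r,i)}=-\eta\tau_i.$$

All other entries vanish, and $M_r=0$ for $r\notin S$. Let $C_0\ge1$ bound $|\langle M_r\tau,\zeta\rangle|$ for $\tau\in P$ and $\zeta\in[-2,2]^{\mathcal B}$.

Now, let $\Omega$ be $K$-generic with $K$ large. By (G2), we can assign two empty classes to each main carrier and two single classes to each link, all distinct up to sign. In each of them, we pick a frequency $k$, namely the sampled one if the class is single. Its phase at $(r,j)$ is

$$2\pi k\cdot mj/n\ \text{ for a main carrier},\qquad2\pi k\cdot(r+mj)/n\ \text{ for a link}.$$

These phases form a point $\theta_r(j)=(\theta_b,\theta_b')_{b\in\mathcal B}$ of a torus of dimension $2|\mathcal B|$. With $Z(\theta)_b=\cos\theta_b+\cos\theta_b'$, we define

$$w^\tau_r(j)=\big\langle M_r\tau,Z(\theta_r(j))\big\rangle,$$

and $w^\tau=0$ outside $\mathcal A$. The linear map $\tau\mapsto w^\tau$ is injective if $|S|\ge2$.

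**Theorem 1.** *There is a function $\omega(K)\to0$, which depends only on the objects fixed above, such that the following holds for all large $K$ and every $K$-generic $\Omega$. Let $0<\varepsilon\le1/(2C_0)$, and choose a patch $z_j\in[\varepsilon C_0,1-\varepsilon C_0]^Q$ for each non-wall cell $j$. Then, there is an $x^\circ\in\mathbb R^N$ that equals $z_j$ on $Q+mj$ for these cells, and for which $\mathcal F=\{x\in\mathcal X:Hx=Hx^\circ\}$ has two properties.*

*i) It contains $x^\circ+\varepsilon w^\tau$ for every $\tau\in P$.*

*ii) Each of its elements equals $x^\circ+\varepsilon w$, where $w$ is supported on the copies of $S$ and $\min_{\tau\in P}\|w-w^\tau\|_{\mathcal C}\le\omega(K)$.*

*Proof.* **Step 1: a certificate for the support.** Let $p\notin\mathcal A$. Suppose that $w\in\ker H$ is supported on $\mathcal A\cup\{p\}$ and that $w_p\neq0$. In the slice of $p$, the support of $w$ meets at most $|Q|+1$ residues modulo $m$, and $p$ is the only support point in its residue $r_p$. Thus, $c_{\kappa,r_p}\ne0$ for every $\kappa$.

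Equation (6) remains valid if we sum over these residues. For the block from (G3), it reads

$$\sum_r\big(c_{\kappa,r}\,\mathrm e^{-2\pi\mathrm i\,k\cdot r/n}\big)\,\mathrm e^{-2\pi\mathrm i\,a\cdot r/m}=0\qquad\text{for all }a\in\{0,\dots,K\}^\nu.$$

Distinct residues give distinct nodes in $\mathbb C^\nu$. For $K\ge|Q|$, polynomial interpolation forces all coefficients to vanish, which is a contradiction.

Hence, the unit impulse at $p$ does not lie in $\ker H+\mathbb R^{\mathcal A}$. A generic vector $\xi$ orthogonal to this space therefore vanishes on $\mathcal A$ and nowhere else.

**Step 2: the image.** Let $h_r(\zeta)=\max_{\tau\in P}\langle-M_r\tau,\zeta\rangle$. For wall cells $j$ and $r\in Q$, set

$$x^\circ_{r+mj}=\varepsilon\,h_r\big(Z(\theta_r(j))\big).$$

Outside $\mathcal A$, set $x_p^\circ=0$ if $\xi_p>0$, and $x_p^\circ=1$ if $\xi_p<0$. Then, $x^\circ+\varepsilon w^\tau\in\mathcal X$ for all $\tau\in P$.

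Empty classes impose no equation in (6). For a class of a link $b$, the equation for $w^\tau$ is $\sum_r(M_r\tau)_b=0$, which holds by construction. Thus, $Hw^\tau=0$, and i) follows.

**Step 3: only thin classes remain.** Let $x=x^\circ+\varepsilon w\in\mathcal F$. Every term of $\langle\xi,w\rangle=0$ is nonnegative, so $w$ is supported on $\mathcal A$.

Up to a monomial, the left-hand side of (6) is a polynomial of degree at most $2s$ in each of $\nu$ variables, evaluated on a grid with $m$ points per axis. Unless it is zero, it has at most $2\nu sm^{\nu-1}$ zeros on this grid. For large $K$, we conclude that $c_{\kappa,r}=0$ unless $\kappa$ is thin.

Let $\mathbb E$ denote the average over the walls. The character with frequency $\kappa$ has $\mathbb E$-mean zero unless $\kappa\equiv0\pmod{n/m^2}$. By (G1), we get $\mathbb Ew_r=0$, and $\mathbb Ew_r^2$ equals the average of $w_r^2$ over all cells. Moreover, $x\ge0$ implies that

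$$w_r(j)\ge-h_r\big(Z(\theta_r(j))\big)\qquad\text{on the walls.}\tag{7}$$

For $r\notin S$, the right-hand side is zero, which forces $w_r=0$. For $r\in S$, we obtain $\mathbb E|w_r|\le2C_0$.

**Step 4: the effect of the walls.** It suffices to consider a sequence of patterns and images $x\in\mathcal F$ with $K\to\infty$, and to find a $\tau\in P$ with $\|w-w^\tau\|_{\mathcal C}\to0$ along a subsequence. For $r\in S$, split

$$w_r(j)=F_r(\theta_r(j))+e_r(j),\qquad F_r(\theta)=\operatorname{Re}\sum_b\big(a_{b,r}\mathrm e^{\mathrm i\theta_b}+a'_{b,r}\mathrm e^{\mathrm i\theta_b'}\big),$$

where $e_r$ collects the thin classes that belong to no carrier. The coefficients of $F_r$ are bounded by $4C_0$. We pass to a subsequence with $F_r\to F_r^*$ for all $r$.

Let $\chi\ge0$ be a fixed trigonometric polynomial on the torus with mean one. Inside $\mathbb E$, functions on the torus are evaluated at $\theta_r(j)$. For large $K$, condition (G1) leaves only trivial relations when we expand the following moments. Hence,

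$$\mathbb E\chi=1,\qquad\mathbb E[\chi e_r]=0,\qquad\mathbb E[\chi e_r^2]=\mathbb Ee_r^2,\qquad\mathbb E[\chi e_r^4]\le3(\mathbb Ee_r^2)^2.\tag{8}$$

By (G1) and uniform approximation, we also have $\mathbb Ef\to\int f$ for every continuous $f$ on the torus.

Multiplying (7) by $\chi$ and averaging, we get $\int\chi\,(F_r^*+h_r\circ Z)\ge0$ in the limit. Since $\chi$ is arbitrary,

$$g_r:=F_r^*+h_r\circ Z\ge0\qquad\text{on the whole torus.}$$

We use this inequality three times, and write $a_b,a_b'$ for the coefficients of $F_r^*$.

- If $\theta_b'=\pi+\theta_b$ for all $b$, then $Z=0$, so $\operatorname{Re}\sum_b(a_b-a_b')\mathrm e^{\mathrm i\theta_b}\ge0$. This function has mean zero, so $a_b=a_b'$.
- If $\theta_b'=\pi-\theta_b$ for all $b$, then again $Z=0$, so $-2\sum_b\operatorname{Im}(a_b)\sin\theta_b\ge0$. Thus, $a$ is real and $F_r^*=\langle a,Z\rangle$.
- The range of $Z$ is $[-2,2]^{\mathcal B}$. Therefore, $\langle-a,\zeta\rangle\le h_r(\zeta)$ in every direction $\zeta$. By separation, $a=M_r\tau^r$ for some $\tau^r\in P$.

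Next, we bound $e_r$. By (8) and Hölder's inequality, $(\mathbb Ee_r^2)^{1/2}\le\sqrt3\,\mathbb E[\chi|e_r|]$. Since $\mathbb E[\chi e_r]=0$, inequality (7) yields

$$\mathbb E[\chi|e_r|]=2\,\mathbb E[\chi\max(-e_r,0)]\le2\,\mathbb E\big[\chi\,|F_r+h_r\circ Z|\big]\to2\int\chi g_r.$$

The continuous function $g_r$ vanishes where $Z=0$. A Fejér kernel centered at such a point makes the last integral arbitrarily small. Hence, $\mathbb Ee_r^2\to0$.

**Step 5: the effect of the links.** For a link $b=(r,i)$, equation (6) reads $\sum_{r'\in S}a_{b,r'}=0$. In the limit, this becomes $\eta(\tau_i^0-\tau_i^r)=0$. Thus, all the $\tau^r$ coincide, and $\|w-w^{\tau^0}\|_{\mathcal C}\to0$. ∎

### 3.2 Reduced Updates

Fix a model and a probe $(S,z)$. A function $q(\tau';\tau)$ on $P\times P$ is *programmable* if it is a uniform limit of functions of the form

$$q_U(\tau';\tau)=\sum_{l=1}^L\Big(\big\langle JU_l\tau,U_l(\tau'-\tau)\big\rangle+\tfrac12\big\langle GU_l(\tau'-\tau),U_l(\tau'-\tau)\big\rangle\Big).\tag{9}$$

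A *readout* is a map $\Pi$ on $\mathbb R^N$ each of whose components is an affine function of the real part of one unmeasured Fourier coefficient. Given a ground truth $x^\natural\in\mathcal X$ and $\lambda_0>0$, we consider all strengths and data with

$$0<\lambda\le\lambda_0,\qquad\|y-Hx^\natural\|\le\lambda.\tag{10}$$

This includes noiseless data.

**Theorem 2.** *Let $q$ be programmable on $P$, let $\ell\in\mathbb R^D$, and let $\delta>0$. Then, there is a $K$ with the following property. For every $K$-generic $\Omega$, there are an image $x^\natural\in\mathcal X$, a readout $\Pi$, a compact convex set $\mathcal N\subset\mathcal X$ with $P\subset\Pi(\operatorname{int}\mathcal N)$, and a $\lambda_0>0$ such that, under (10):*

*i) $T(x)\subset\mathcal N$ for all $x\in\mathcal X$.*

*ii) For all $x\in\mathcal N$ and $x'\in T(x)$, there are $\tau\in P$ and $\tau'\in\operatorname{argmin}_Pq(\cdot;\tau)$ with $\|\Pi x-\tau\|\le\delta$ and $\|\Pi x'-\tau'\|\le\delta$.*

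*iii) For a SAFI model, every standard initialization $x_1$ lies in $\mathcal N$, and $\Pi x_1$ is within $\delta$ of a maximizer of $\langle\ell,\cdot\rangle$ over $P$.*

*Proof.* By compactness, there is a $\gamma>0$ such that every pair $(\tau,\tau')\in P\times P$ with $q(\tau';\tau)\le\min_Pq(\cdot;\tau)+2\gamma$ is within $\delta/3$ of a pair for which the minimum is attained. We choose $U_1,\dots,U_L$ with $|q-q_U|\le\gamma/2$.

The remaining parameters are chosen in the order $\eta$, $\varepsilon$, $K$. We write $o_K(1)$ for terms that tend to zero as $K\to\infty$ for fixed $\eta$ and $\varepsilon$, uniformly over the $K$-generic patterns and the images involved.

**Step 1: construction.** Let $\mathbf 1_0$ be the unit impulse at pixel $0$. We append to the main carriers $D$ *readout carriers* $\tau\mapsto\eta\tau_i\mathbf 1_0$ and one *starter carrier* $\tau\mapsto\eta\langle\ell,\tau\rangle\mathbf 1_0$. We apply Theorem 1 with $z_j=z|_Q$, up to the following modification for SAFI models.

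Let $g(z)\in\mathbb R^S$ be the gradient of $\sum_c\|W_cz\|_1$ with respect to the pixels in $S$, and let $c_W>0$ be the sum of the moduli of all filter taps. Since the filters have zero mean, generic patches near $\frac12\pm\frac14\mathbf 1_0$ have $g_0=\pm c_W$. Hence, there is a patch $z'\in(0,1)^Q$ with $g(z')_0\ne g(z)_0$ for which no response that involves $S$ vanishes.

We use $z'$ instead of $z$ in the *starter cells*. These are the non-wall cells in which the first phase of the starter carrier lies in an arc $I$ of length $\varepsilon^2$. We center $I$ at $0$ or at $\pi$, so that

$$c_1:=\big(g(z)_0-g(z')_0\big)\frac1{2\pi}\int_I\cos\theta\,\mathrm d\theta>0.$$

Let $x^\natural$ be any element of $\mathcal F$. With $k_i$ the first frequency of the $i$th readout carrier, define

$$(\Pi x)_i=\frac{2}{\varepsilon\eta|\mathcal C|}\operatorname{Re}\sum_p(x-x^\circ)_p\,\mathrm e^{-2\pi\mathrm i\,k_i\cdot p/n}.\tag{11}$$

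Then, $\Pi(x^\circ+\varepsilon w^\tau)=\tau$. For $x\in\mathcal F$, let $\tau(x)\in P$ attain the minimum in Theorem 1 ii). We have $\Pi x=\tau(x)+o_K(1)$, and $\tau(\cdot)$ maps $\mathcal F$ onto $P$.

**Step 2: the objective on $\mathcal F$.** For $x,x'\in\mathcal F$, the difference $\mathcal R(x';x)-\mathcal R(x;x)$ is a sum of one term $\Psi$ per cell. We consider its average over the cells.

Since $\Psi$ is Lipschitz, replacing the two perturbations by $\varepsilon w^{\tau(x)}$ and $\varepsilon w^{\tau(x')}$ changes this average by $o_K(1)$. Each term is then $O(\varepsilon)$. By (G1), the phases equidistribute over $\mathcal C$, so walls and starter cells make up a fraction of at most $\varepsilon^2+o_K(1)$. Replacing their patches by $z$ changes the average by $O(\varepsilon^3)+o_K(1)$.

Now, we apply (4) in every cell. By (G1), each carrier has mean zero, different carriers are orthogonal, and each main carrier has mean square one. The linear term thus disappears, while the links and the appended carriers contribute $O(\varepsilon^2\eta^2)$. We arrive at

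$$\frac{\mathcal R(x';x)-\mathcal R(x;x)}{\varepsilon^2|\mathcal C|}=q_U\big(\tau(x');\tau(x)\big)+O(\eta^2)+o_{\varepsilon\to0}(1)+o_K(1).$$

We make the total error smaller than $\gamma/2$. If $x'$ minimizes $\mathcal R(\cdot;x)$ over $\mathcal F$, then $\tau(x')$ minimizes $q(\cdot;\tau(x))$ over $P$ up to $2\gamma$. For large $K$, such pairs $(x,x')$ satisfy the conclusion of ii) with $\delta/2$ in place of $\delta$.

**Step 3: the initialization.** Consider a SAFI model. For small $\varepsilon$, adding $\varepsilon w^\tau$ changes no sign of a response in a non-wall cell. The carriers have mean zero, and only the starter carrier is asymptotically correlated with the set of starter cells. Hence, on $\mathcal F$,

$$\frac1{|\mathcal C|}\sum_c\|W_cx\|_1=\text{const}-\varepsilon\eta c_1\langle\ell,\tau(x)\rangle+o_K(1).$$

For large $K$, the readout of every minimizer over $\mathcal F$ is therefore within $\delta/2$ of a maximizer of $\langle\ell,\cdot\rangle$ over $P$.

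**Step 4: positive $\lambda$.** Fix $\Omega$. Under (10), any $x\in\mathcal X$, $x'\in T(x)$, and $x''\in\mathcal F$ satisfy

$$\tfrac12\|Hx'-y\|^2+\lambda\mathcal R(x';x)\le\tfrac12\lambda^2+\lambda\mathcal R(x'';x).$$

As $\mathcal R$ is bounded and $\mathcal X$ is compact, $\operatorname{dist}(x',\mathcal F)\to0$ uniformly as $\lambda\to0$. Suppose that also $\operatorname{dist}(x,\mathcal F)\to0$. Dividing by $\lambda$ shows that every accumulation point of $(x,x')$ is one of the minimizing pairs of Step 2.

Thus, ii) holds for $\mathcal N=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal F)\le\varrho\}$ if $\varrho$ and $\lambda_0$ are small. Decreasing $\lambda_0$ further gives i). The same argument with unit masks, combined with Step 3, gives iii). ∎

**Remark 2.** By (11), we have $\|\Pi x-\Pi x'\|_\infty\le2|S|(\varepsilon\eta)^{-1}\|x-x'\|_\infty$ on $\mathcal F$, where $\varepsilon$ and $\eta$ do not depend on $n$. A change of the readout therefore corresponds to a change of pixel values that does not vanish as the images grow.

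## 4 Programming the Iterations

In this section, *with high probability* means with probability tending to one as $n\to\infty$ through admissible sizes, for fixed $\rho\in(0,1)$ and $\nu\in\{1,2\}$. By Lemma 2, it suffices to treat $K$-generic patterns. All statements hold for every choice of minimizers in (3).

### 4.1 Arbitrary Finite-State Maps

For SAFI, the reduced problem is linear. The asymmetry of $J$ supplies a rotation, which we use as a clock.

**Theorem 3.** *Consider a SAFI model that satisfies (A). Let $\Sigma\subset\mathbb R^d$ be finite, and let $f\colon\Sigma\to\Sigma$, $t_1\in\Sigma$, and $\delta>0$ be arbitrary. With high probability, there are an image $x^\natural\in\mathcal X$, a readout $\Pi\colon\mathbb R^N\to\mathbb R^d$, sets $\mathcal U_t\subset\mathcal X$ with nonempty interior, and a $\lambda_0>0$ such that, under (10),*

$$\|\Pi x-t\|\le\delta\quad\text{and}\quad T(x)\subset\mathcal U_{f(t)}\qquad\text{for all }t\in\Sigma\text{ and }x\in\mathcal U_t.$$

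*Every standard initialization lies in $\mathcal U_{t_1}$. Consequently, the SAFI iterates satisfy*

$$\|\Pi x_k-f^{k-1}(t_1)\|\le\delta\qquad\text{for all }k\ge1.$$

*Proof.* By (A), there are $u_1,u_2\in\mathbb R^S$ with $b=u_2^\top Ju_1-u_1^\top Ju_2\ne0$. Put $a=u_1^\top Ju_1+u_2^\top Ju_2$. We identify $\mathbb R^2$ with $\mathbb C$ and keep the real inner product. The two maps $U_1\tau=\tau_1u_1+\tau_2u_2$ and $U_2\tau=\tau_1u_2-\tau_2u_1$ satisfy

$$\sum_{l=1}^2\langle JU_l\tau,U_l\tau'\rangle=\big\langle(a+\mathrm ib)\tau,\tau'\big\rangle.$$

If we multiply $u_2$ by a positive factor, the ratio $a/b$ either varies continuously over a nontrivial interval or is identically zero. We can also rescale both vectors. Hence, we may assume that $-(a+\mathrm ib)=\mathrm e^{\mathrm i\vartheta}$ is a non-real root of unity. Its order $n_0$ is at least $3$.

Take a complex space with orthonormal basis $e_*$ and $e_{j,t}$, where $j\in\mathbb Z_{n_0}$ and $t\in\Sigma$. For a large constant $B$, define

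$$\sigma_{j,t}=\mathrm e^{\mathrm ij\vartheta}\big(Be_*+e_{j,t}+e_{j+1,f(t)}\big),\qquad P=\operatorname{conv}\big\{(\sigma_{j,t},t):j\in\mathbb Z_{n_0},\ t\in\Sigma\big\}.$$

We apply $U_1$ and $U_2$ to each complex coordinate. Since $G=0$, the function

$$q\big((\sigma',t');(\sigma,t)\big)=-\big\langle\mathrm e^{\mathrm i\vartheta}\sigma,\sigma'-\sigma\big\rangle$$

is programmable. At the point $(\sigma_{j,t},t)$, minimizing $q$ amounts to maximizing the score

$$\big\langle\mathrm e^{\mathrm i\vartheta}\sigma_{j,t},\sigma_{j',t'}\big\rangle=\cos\big((j+1-j')\vartheta\big)\Big(B^2+\big\langle e_{j,t}+e_{j+1,f(t)},\ e_{j',t'}+e_{j'+1,f(t')}\big\rangle\Big).$$

For $j'\ne j+1$, the cosine is bounded away from one, so the score is below $B^2$ if $B$ is large. For $j'=j+1$, we use $n_0\ge3$ to see that the score is $B^2+1$ if $t'=f(t)$, and $B^2$ otherwise.

Thus, $(\sigma_{j+1,f(t)},f(t))$ is the unique minimizer over $P$. There is a $\delta'\in(0,\delta]$ such that it remains so at all points within $2\delta'$ of $(\sigma_{j,t},t)$, for all $j$ and $t$.

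The $\sigma_{j,t}$ are distinct and have equal norms. Hence, $\ell=(\sigma_{0,t_1},0)$ has the unique maximizer $(\sigma_{0,t_1},t_1)$ over $P$. We apply Theorem 2 with accuracy $\delta'$. Let $\mathcal U_t$ consist of the $x\in\mathcal N$ whose readout is within $\delta'$ of $(\sigma_{j,t},t)$ for some $j$. All claims follow if we keep only the last $d$ components of the readout. ∎

**Remark 3.** A cyclic permutation $f$ makes SAFI oscillate forever. Rounding a continuous self-map of a cube to a fine grid makes the readouts an arbitrarily accurate pseudo-orbit of that map.

Replacing $\Lambda$ by $1-\beta+\beta\Lambda$ with $\beta\in(0,1]$ multiplies both $J$ and the Lipschitz constant of the masks by $\beta$. Theorem 3 therefore holds however weakly the masks depend on the image.

### 4.2 Arbitrary Flows under Relaxation

A common remedy for oscillations is the relaxed iteration

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kx_k',\qquad x_k'\in T(x_k),\quad\alpha_k\in[0,1].\tag{12}$$

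If (N) also holds, we can prescribe the readout of the residual $x_k'-x_k$. Relaxation then changes only the step size with which the prescribed flow is traced. The result applies to every model (2), including those with a fixed proximal term. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

**Theorem 4.** *Consider a model that satisfies (A) and (N). Let $F\colon\mathbb B\to\mathbb R^d$ be continuous with $\langle F(t),t\rangle<0$ for $\|t\|=1$. Let $\|t_1\|<1$ and $\delta>0$. Then, there is an $h\in(0,\delta]$ for which the following holds with high probability. There are an image $x^\natural\in\mathcal X$, a readout $\Pi$, a compact set $\mathcal U\subset\mathcal X$ with nonempty interior and $\Pi(\mathcal U)=\mathbb B$, and a $\lambda_0>0$ such that, under (10),*

$$\|\Pi x'-\Pi x-hF(\Pi x)\|\le h\delta\qquad\text{and}\qquad(1-\alpha)x+\alpha x'\in\mathcal U\tag{13}$$

*for all $x\in\mathcal U$, $x'\in T(x)$, and $\alpha\in[0,1]$. Some interior point of $\mathcal U$ has readout $t_1$. For a SAFI model, every standard initialization lies in $\mathcal U$ and has its readout within $\delta$ of $t_1$.*

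*Proof.* By uniform approximation, we may assume that $F$ is a polynomial. As $F$ points inward, we can decrease $\delta$ so that $t+a(F(t)+r)\in\mathbb B$ whenever $t\in\mathbb B$, $0\le a\le\delta$, and $\|r\|\le\delta$. We also assume that $\|t_1\|+\delta<1$.

**Step 1: an auxiliary field.** For $\sigma=(t,p)\in\mathbb R^{2d}$ and a small $\beta>0$, put

$$e(\sigma)=p-\beta F(t),\qquad\varphi(\sigma)=\tfrac12\|e(\sigma)\|^2-\tfrac12\langle t,p\rangle,\qquad A\sigma=\tfrac12(-p,t).$$

The matrix $A$ is skew-symmetric, and

$$Y(\sigma):=-\nabla\varphi(\sigma)-A\sigma=\big(p+\beta\,\mathrm DF(t)^\top e(\sigma),\ -e(\sigma)\big).$$

This field pulls $p$ towards $\beta F(t)$ and moves $t$ with a velocity close to $p$.

**Step 2: a program for $Y$.** Take a probe that witnesses both conditions. Choose $u_1,u_2$ with $u_1^\top Ju_2\ne u_2^\top Ju_1$, and $u$ with $u^\top Ju=-1$. Put $\gamma=u^\top Gu\ge0$. We use the variables $\tau=(\s,\zeta,\iota)$ with $\s=\sigma$ and $\zeta,\iota\in\mathbb R$, and three kinds of maps in (9).

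- For each pair $i<i'$, we take $\sigma_iu_1+b_{ii'}\sigma_{i'}u_2$. We choose the real numbers $b_{ii'}$ so that these maps satisfy $\sum U_l^\top JU_l=A+A_0$, with $A_0$ symmetric. Let $\Gamma=\sum U_l^\top GU_l$ for the same maps.
- For each $i$, we take $\sqrt c\,\sigma_iu$, where $c$ is large.
- Finally, we take $(a\zeta-\iota/a)u$ with $a>0$. For $\iota=\iota'=1$, this map contributes $\zeta'-\zeta+O(a^2)$.

For large $c$, the function $\phi(\sigma)=\frac c2\|\sigma\|^2+\varphi(\sigma)-\frac12\langle A_0\sigma,\sigma\rangle$ is strongly convex on $\|\sigma\|\le4$. With $\max\phi$ its maximum on this ball, let

$$P=\big\{(\sigma,\zeta,1):\|\sigma\|\le4,\ \phi(\sigma)\le\zeta\le\max\phi\big\}.$$

Letting $a\to0$, we see that

$$q(\tau';\tau)=\zeta'-\zeta+\big\langle(A+A_0-c\,\mathrm{Id})\sigma,\sigma'-\sigma\big\rangle+\tfrac12\big\langle(\Gamma+c\gamma\,\mathrm{Id})(\sigma'-\sigma),\sigma'-\sigma\big\rangle$$

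is programmable on $P$.

Its minimizer has $\zeta'=\phi(\sigma')$. The remaining function of $\sigma'$ has gradient $-Y(\sigma)$ at $\sigma'=\sigma$. Its Hessian is $h_0^{-1}\mathrm{Id}+O(1)$, where $h_0=1/(c(1+\gamma))$. For $\|\sigma\|\le3$ and large $c$, the minimizer is therefore interior and satisfies

$$\sigma'=\sigma+h_0Y(\sigma)+O(h_0^2),$$

with a constant that does not depend on $c$.

Let $\sigma_1=(t_1,\beta F(t_1))$ and $\ell=(\nabla\phi(\sigma_1),-1,0)$. The unique maximizer of $\langle\ell,\cdot\rangle$ over $P$ is $(\sigma_1,\phi(\sigma_1),1)$. We apply Theorem 2 with accuracy $\delta'$. Write $\sigma(x)$ for the $\sigma$-part of its readout, and $\Pi x$ for the $t$-part.

Given $\beta$, we choose first $c$ large, with $h_0\le\delta$, and then $\delta'$ small. For all $x\in\mathcal N$ with $\|\sigma(x)\|\le2$ and all $x'\in T(x)$, this ensures that

$$\sigma(x')-\sigma(x)=h_0\big(Y(\sigma(x))+r\big)\qquad\text{with }\|r\|\le\beta^2.\tag{14}$$

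**Step 3: an invariant tube.** Let

$$\mathcal U=\big\{x\in\mathcal N:\Pi x\in\mathbb B,\ \|e(\sigma(x))\|\le\beta^{3/2}\big\}.$$

In this step, implied constants depend only on $F$. For small $\beta$, equation (14) applies on $\mathcal U$. Its $t$-part reads

$$\Pi x'-\Pi x=h_0\big(\beta F(\Pi x)+O(\beta^{3/2})\big).$$

With $h=\beta h_0$ and $\beta$ small, this is the first claim in (13). By our choice of $\delta$, the readout of $x^+=(1-\alpha)x+\alpha x'$ stays in $\mathbb B$. The $p$-part of (14) and the Lipschitz continuity of $F$ on $\mathbb B$ give

$$e(\sigma(x^+))=(1-\alpha h_0)\,e(\sigma(x))+\alpha h_0\,O(\beta^2).$$

For small $\beta$, the norm of the right-hand side is at most $\beta^{3/2}$. Since $\mathcal N$ is convex and contains $x'$, we get $x^+\in\mathcal U$.

The remaining claims follow from Theorem 2. Every point of $P$ is the full readout of an interior point of $\mathcal N$, and $\|\sigma(x_1)-\sigma_1\|\le\delta'$ for a SAFI model. ∎

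**Corollary 1.** *Consider a model that satisfies (A) and (N). With high probability, there are $x^\natural\in\mathcal X$, $\lambda_0>0$, and a set of initial images with nonempty interior for which the following holds under (10). No sequence (12) that starts in this set accumulates at a fixed point of $T$, however the $\alpha_k$ are chosen. For a SAFI model, the set contains every standard initialization.*

*Proof.* We apply Theorem 4 to $F(t)=(\frac14-|t|^2+\mathrm i)\,t$ on the unit disc of $\mathbb C$, with $t_1=\frac12$. The radial component of $F$ is positive for $\frac14\le|t|\le\frac13$. For small $\delta$, the compact set $\{x\in\mathcal U:|\Pi x|\ge\frac14\}$ is therefore invariant under (12). On this set, $|F(\Pi x)|\ge\frac14>\delta$. By (13), it contains no fixed point. ∎

Fixed points do exist, by Kakutani's theorem. The standard analysis of the generalized conditional gradient method [21] shows that an energy makes them reachable.

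**Proposition 1.** *If the model has an energy $\Phi$, then every sequence (12) with $\alpha_k=1/k$ accumulates at a fixed point of $T$, for all $H$, $y$, and $\lambda>0$.*

*Proof.* We integrate $\nabla\Phi=v$ along the segment from $x$ to $z$ and replace the masks by their values at $x$. This gives

$$\Phi(z)-\Phi(x)\le\mathcal R(z;x)-\mathcal R(x;x)+C\|z-x\|^2$$

for almost all pairs, and for all pairs by continuity. Let $\Delta(x)\ge0$ be the value of the objective in (3) at $z=x$ minus its minimum. The function $\Delta$ is continuous and vanishes exactly at the fixed points. For $E=\frac12\|H\cdot-y\|^2+\lambda\Phi$, the convexity of (3) yields

$$E(x_{k+1})\le E(x_k)-\alpha_k\Delta(x_k)+C'\alpha_k^2.$$

As $E$ is bounded on $\mathcal X$, we get $\liminf_k\Delta(x_k)=0$. Compactness completes the proof. ∎

**Remark 4.** For pointwise sampling, Lemma 1 leaves only two possibilities for a model that satisfies (N). Either it has an energy for all large $n$, and then Proposition 1 applies to all data. Or it satisfies (A), and then the data can program it as in Theorem 4.

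## 5 Conclusion

For box-constrained random Fourier sampling, large admissible image sizes, and small regularization strengths, a single asymmetric Jacobian block lets the data dictate the behavior of SAFI. For Cartesian sampling, this block must lie within one row. With a negative direction as well, the data control every relaxation of every scheme (3). A convergence theory for such models must therefore restrict the data or the regime. Bounding the Lipschitz constant of the generator is not enough.

These results are compatible with the convergence observed in [1]. Our ground-truth images are artificial, the required sizes are very large, and $\lambda_0$ depends on the size and on the sampling pattern. The proofs use both pixel bounds. They do not cover multi-coil data or a fully sampled center that occupies a fixed fraction of the frequencies. Conditions (A) and (N) can be witnessed by evaluating a Jacobian, but we have not done so for the trained network of [1]. It remains open whether the iterations converge for typical data from a realistic image distribution.
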